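\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\qT}{q_{\mathrm{T}}^*}
\newcommand{\qJ}{q_{\mathrm{J}}^*}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\qc}{q_{\mathrm{c}}}
\newcommand{\Nc}{N_{\mathrm{c}}}

\begin{document}

\title{Joint Optimization of Relay Placement and Routing for\\
One-Dimensional Seafloor Optical Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A seafloor optical wireless network carries sensing data to a sink through anchored relays. For $N$ relays on a segment of length $L$ with uniform traffic, Inoue, Kodama, and Kimura found the throughput-optimal placement under the restriction that each relay forwards only to its neighbor. We remove this restriction and let each relay share its transmitter among arbitrary destinations. We consider link rates $R(d)$ whose elasticity is non-decreasing and reaches one, which includes the Shannon rate of the standard underwater optical channel, and we assume $L\ge\dc$, where $\dc$ is the least maximizer of $dR(d)$. We prove that their placement with neighbor forwarding is exactly optimal among all placements and all routings whenever $N$ is at most an explicit threshold, which lies between $\lfloor L/(2\dc)\rfloor$ and $L/\dc$. The threshold is sharp for this class of rates. Above it, provided that nodes can receive several beams at once, the optimal throughput grows linearly in $N$ instead of saturating. There we determine it within a factor of four for every $N$, and with the exact leading constant as $N\to\infty$.
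\end{abstract}

\section{Introduction}

Optical links offer the data rates that underwater cameras and LIDARs need, but only over short distances. Monitoring a long stretch of the seafloor therefore requires relays, and the traffic that the network can sustain depends on where they stand and how they forward data.

Inoue, Kodama, and Kimura \cite{IKK} introduced the seafloor optical wireless network (SOWN) for this purpose. In its one-dimensional form, $N$ relays collect traffic generated uniformly on $[0,L]$ and deliver it to a sink at the origin. Each relay passes all of its data to the adjacent node on the sink side; we call this \textit{tandem routing}. The main result of \cite{IKK} (Theorems 7 and 10 there) is a globally optimal placement for tandem routing when the link rate $R(d)$ is convex in the distance $d$. Except on very short segments, this placement saturates every link, and its spacings increase away from the sink.

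\subsubsection*{Motivation}
That result does not tell us how much traffic the $N$ relays are able to carry. A relay could bypass its neighbor, divide its time among several receivers, or hand data to a less busy relay behind it, and the positions could be chosen with such routes in mind. For directional links this freedom can change the optimal topology even with two relays \cite{Dogan}. The joint problem is non-convex and has $N^2$ flow variables in addition to the positions. It also lacks the triangular structure used in \cite{IKK}, where more flexible routing is mentioned as future work.

\subsubsection*{Contributions}
We keep the traffic model of \cite{IKK} and one transmitter per relay, and we optimize over \textit{all placements and all routings}. Our main tool is a comparison theorem (Theorem \ref{th:compare}). It converts any design into a tandem design with the same throughput, for a rate function obtained by convexifying the transmission time $1/R$.

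Suppose that the elasticity $-dR'(d)/R(d)$ is non-decreasing and first reaches one at a distance $\dc\le L$. This holds for the Shannon rate used in \cite{IKK} whenever $L\ge\dc$, and it does not require $R$ to be convex. We obtain the following results.
\begin{itemize}
\item There is an explicit threshold $\Nc$, with $\lfloor L/(2\dc)\rfloor\le\Nc\le L/\dc$, such that for $N\le\Nc$ the link-saturating tandem design is an \textit{exact global optimum of the joint problem}. For the Shannon rate it is the only optimum (Theorem \ref{th:main} (i)).
\item The threshold is sharp for this class of rates, for every $N\ge2$ (Theorem \ref{th:sharp}).
\item For $N>\Nc$, if the sink can receive several beams, an explicit single-path design achieves at least a quarter of the joint optimum (Theorem \ref{th:main} (ii)). If relays can do so as well, we determine the joint optimum up to a factor $1+o(1)$ as $N\to\infty$ (Theorem \ref{th:dense}). It is linear in $N$, whereas the tandem optimum is bounded.
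\end{itemize}
For $N>\Nc$ we do not obtain the exact optimum in general.

\subsubsection*{Organization}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} formulates the joint problem. Section \ref{sec:method} presents the main results and the resulting algorithm. Section \ref{sec:eval} applies them to the optical channel and treats non-uniform traffic. Section \ref{sec:concl} concludes the paper. The longer proofs are given in the appendices.

\section{Related works}\label{sec:related}

The closest work is \cite{IKK}. We take from it the network model, the link-saturating recursion, and the idea of finding the throughput by bisection on the covered length. Its optimality proof uses reverse-convex programming. Our proofs do not use that theory or the theorems of \cite{IKK}.

Related problems arise in maximizing the lifetime of sensor networks, where a battery takes the place of our time budget. For fixed positions, Chang and Tassiulas \cite{Chang} formulated the routing problem as a linear program. Bhardwaj et al.\ \cite{Bhardwaj} bounded the lifetime by means of a characteristic hop distance. Our $\dc$ is the counterpart of that distance, and our linear upper bounds follow their reasoning and the bit-meter accounting of Gupta and Kumar \cite{Gupta}. Cheng et al.\ \cite{Cheng} and Liu and Mohapatra \cite{Liu} studied placement and routing on a line, and proposed greedy placements that were reported to be close to optimal. Ganesan et al.\ \cite{Ganesan} optimized placement and transmission structure under distortion constraints. We are not aware of an earlier proof of exact optimality over all placements and all flows for the model of \cite{IKK}, and we make no claim about the models of these other papers.

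For steerable beams, Ezzeldin et al.\ \cite{Ezzeldin} introduced the 1-2-1 model, in which every node has one transmit beam and one receive beam. Dogan et al.\ \cite{Dogan} studied a single source and two relays in this model. They proved that at short range the relays should be placed next to the two terminals, and observed that an equally spaced line does better than this arrangement at long range.

\section{Model}\label{sec:model}

Node $0$ is the sink, and $\mathcal N=\{1,\ldots,N\}$ is the set of relays. A placement satisfies
\begin{equation}
0=x_0\le x_1\le\cdots\le x_N=L. \label{eq:place}
\end{equation}
We write $d_i=x_i-x_{i-1}$ for $i\in\mathcal N$, and $d_{N+1}=0$. Data are generated at rate $q$ per unit length and are collected by the nearest node. As in \cite{IKK}, relay $i$ thus collects
\begin{equation}
\rho_i=\frac{q(d_i+d_{i+1})}{2},\qquad\text{so that}\qquad
\sum_{n=i}^N\rho_n=q\Bigl(L-x_i+\frac{d_i}{2}\Bigr). \label{eq:rho}
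\end{equation}
A link of length $d$ has rate $R(d)$, so it needs time $\tau(d):=1/R(d)$ per unit of data. Unless stated otherwise, we assume the following.

\begin{assumption}\label{as:basic}
$R:[0,\infty)\to(0,\infty)$ is strictly decreasing and continuously differentiable.
\end{assumption}

Let $f_{ij}\ge0$ be the long-run data rate from relay $i\in\mathcal N$ to node $j\in\{0,\ldots,N\}\setminus\{i\}$. Data are conserved, and each relay has one transmitter. The joint problem is therefore
\begin{align}
\underset{q\ge0,\ x,\ f\ge0}{\text{maximize}}\ \ q\quad\text{s.t. (\ref{eq:place}) and}\quad
&\sum_{j}f_{ij}-\sum_{j\ge1}f_{ji}=\rho_i,\quad i\in\mathcal N,\nonumber\\
&\sum_j f_{ij}\,\tau(|x_i-x_j|)\le1,\quad i\in\mathcal N.\tag{J}\label{opt:J}
\end{align}
The feasible set is compact, and we denote the optimal value by $\qJ$. Under tandem routing, $f_{ij}=0$ unless $j=i-1$, and the constraints reduce to
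\begin{equation}
q\Bigl(\frac{d_i}{2}+\sum_{n>i}d_n\Bigr)\le R(d_i),\qquad i\in\mathcal N. \label{eq:tandem}
\end{equation}
This is the problem solved in \cite{IKK}, and we denote its optimal value by $\qT$. Clearly $\qT\le\qJ$. The constraint for $i=1$ gives
\begin{equation}
\qT\le 2R(0)/L\qquad\text{for every }N. \label{eq:ceiling}
\end{equation}

\begin{remark}
Problem (\ref{opt:J}) places no limit on simultaneous receptions. Our upper bounds therefore remain valid if such a limit is imposed. So do our statements that a tandem design is optimal, since that design needs only one receiver per node. In particular, they hold under the 1-2-1 constraints of \cite{Ezzeldin}.
\end{remark}

Let $E(d)=-dR'(d)/R(d)$ be the \textit{elasticity} of the rate. Where indicated, we use the following assumption.

\begin{assumption}\label{as:elastic}
$E$ is non-decreasing and takes the value $1$.
\end{assumption}

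In this case we define
\[
\dc=\min\{d:\ E(d)=1\},\qquad \kappa=\dc R(\dc).
\]
The logarithmic derivative of $dR(d)$ is $(1-E(d))/d$. Hence $dR(d)$ increases on $[0,\dc]$ and is non-increasing afterwards, and $\kappa$ is its maximum. The channel model of \cite{IKK} has the signal-to-noise ratio
\begin{equation}
S(d)=Ae^{-Kd}(\epsilon+d)^{-\alpha},\qquad A,K,\epsilon,\alpha>0. \label{eq:snr}
\end{equation}

\begin{lemma}\label{lem:shannon}
The Shannon rate $R=W\log(1+S)$, and any rate proportional to $S$, satisfy Assumptions \ref{as:basic} and \ref{as:elastic}. In both cases $E$ is strictly increasing and $|R'|/R\le K+\alpha/\epsilon$.
\end{lemma}

\begin{proof}
Assumption \ref{as:basic} is immediate. For the Shannon rate,
\begin{equation}
E(d)=\Bigl(Kd+\frac{\alpha d}{\epsilon+d}\Bigr)\cdot\frac{S(d)}{(1+S(d))\log(1+S(d))}. \label{eq:E}
\end{equation}
The first factor increases strictly from $0$ to $\infty$. The function $(1+S)\log(1+S)/S$ tends to $1$ as $S\to0$, and its derivative is $(S-\log(1+S))/S^2>0$. The second factor therefore lies in $(0,1)$ and increases with $d$. For a rate proportional to $S$, the second factor is replaced by $1$.
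\end{proof}

\section{Global optimization method}\label{sec:method}

We bound (\ref{opt:J}) by a tandem problem in which $\tau$ is replaced with a smaller function.

\begin{definition}
A \emph{minorant} is a convex function $\sigma:[0,\infty)\to[0,\infty)$ such that $\sigma(0)=0$, $\sigma(d)>0$ for $d>0$, and $\sigma\le\tau$ on $[0,L]$.
\end{definition}

A minorant is continuous and strictly increasing, and $\sigma(d)/d$ is non-decreasing. Fix one. For $q>0$ and $z\ge0$, let $\varphi_q(z)$ be the unique solution $d>0$ of
\begin{equation}
q\Bigl(z+\frac d2\Bigr)\sigma(d)=1. \label{eq:phi}
\end{equation}
Put $h_q(z)=z+\varphi_q(z)$, and let $h_q^n$ denote the $n$th iterate of $h_q$.

\begin{lemma}\label{lem:rec}
The function $h_q$ is strictly increasing. The length $h_q^N(0)$ is continuous and strictly decreasing in $q$, and it equals $L$ for exactly one value $q=\hat q$. The recursion
\begin{equation}
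\hat d_i=\varphi_{\hat q}\Bigl(\sum_{n>i}\hat d_n\Bigr),\qquad i=N,N-1,\ldots,1, \label{eq:rec}
\end{equation}
gives spacings with $0<\hat d_1<\cdots<\hat d_N$ and $\sum_i\hat d_i=L$.
\end{lemma}

\begin{theorem}\label{th:compare}
For every $N\ge1$, every $L>0$, and every minorant $\sigma$, the following hold.
\begin{itemize}
\item[(i)] $\qJ\le\hat q$.
\item[(ii)] If $\sigma(\hat d_i)=\tau(\hat d_i)$ for all $i$, then $\qJ=\qT=\hat q$, and the spacings $\hat d$ with tandem routing are optimal for (\ref{opt:J}).
\item[(iii)] If, in addition, $\sigma$ is strictly convex on $[\hat d_1,\infty)$, then (\ref{opt:J}) has no other optimal solution.
\end{itemize}
\end{theorem}

\begin{remark}
The proof measures how many bit-meters each relay contributes to the delivery of the data. It then builds a new tandem placement in which each relay contributes exactly the same amount. The difficulty is that relays may pass data away from the sink, so the flow through a relay is not bounded by the traffic generated behind it. We show that the contribution of a relay can nevertheless be realized after its flow is capped at the load of its new link. Convexity of $\sigma$ then shows that the new link needs no more time.
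\end{remark}

Lemma \ref{lem:rec} and Theorem \ref{th:compare} are proved in Appendix \ref{app:compare}.

Under Assumption \ref{as:elastic}, we use the particular function
\begin{equation}
\sigma(d)=\begin{cases}d/\kappa,&0\le d\le\dc,\\ \tau(d),&d\ge\dc.\end{cases} \label{eq:sigma}
\end{equation}
We have $\sigma\le\tau$ because $dR(d)\le\kappa$. On $[\dc,\infty)$, the derivative $\tau'(d)=E(d)/(dR(d))$ starts at $1/\kappa$ and is non-decreasing. Thus (\ref{eq:sigma}) is a minorant, and it is strictly convex on $[\dc,\infty)$ if $E$ is strictly increasing. For $L\ge\dc$, we define
\begin{equation}
\qc=\frac{R(\dc)}{L-\dc/2},\qquad \Nc=\sup\{n\ge1:\ h_{\qc}^n(0)\le L\}. \label{eq:Nc}
\end{equation}
A single pass of the recursion computes $\Nc$. The following is our main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:basic} and \ref{as:elastic} hold and that $L\ge\dc$. Let $(\hat q,\hat d)$ be defined with the minorant (\ref{eq:sigma}). Then
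\[
\max\{1,\lfloor L/(2\dc)\rfloor\}\le\Nc\le L/\dc,
\]
and $N\le\Nc$ is equivalent to $\hat d_1\ge\dc$.
\begin{itemize}
\item[(i)] If $N\le\Nc$, then $\qJ=\qT=\hat q$. The spacings $\hat d$ satisfy every constraint in (\ref{eq:tandem}) with equality, and with tandem routing they are optimal among all placements and all routings. If $E$ is strictly increasing, this is the unique optimal solution of (\ref{opt:J}).
\item[(ii)] If $N>\Nc$, then with $\theta=\hat d_1R(\hat d_1)/\kappa$,
\[
\theta\hat q\le\qT\le\qJ\le\hat q\le\frac{2\kappa N}{L^2}.
\]
Moreover, an explicit design achieves $q\ge\kappa N/(2L^2)\ge\qJ/4$. In this design each relay has one outgoing link and at most one incoming link.
\end{itemize}
\end{theorem}

\begin{proof}
Let $z_i=\sum_{n>i}\hat d_n$. By (\ref{eq:phi}), we have $\hat q(z_{i-1}^2-z_i^2)/2=\hat d_i/\sigma(\hat d_i)\le\kappa$. Summing over $i$ gives
\begin{equation}
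\hat q\le2\kappa N/L^2. \label{eq:linear}
\end{equation}
For $i=1$, equation (\ref{eq:phi}) reads
\begin{equation}
1/\hat q=(L-\hat d_1/2)\,\sigma(\hat d_1). \label{eq:first}
\end{equation}
The function $(L-d/2)\sigma(d)$ is the product of $d(L-d/2)$ and $\sigma(d)/d$, so it is strictly increasing on $(0,L]$. Its value at $\dc$ is $1/\qc$. Together with Lemma \ref{lem:rec}, this gives
\[
\hat d_1\ge\dc\iff\hat q\le\qc\iff h_{\qc}^N(0)\le L\iff N\le\Nc.
\]
These conditions hold for $N=1$, where $\hat d_1=L$. They hold for $N\le L/(2\dc)$, since (\ref{eq:linear}) then gives $\hat q\le R(\dc)/L\le\qc$. They fail for $N>L/\dc$, since $\hat d_1\le L/N$. This proves the bounds on $\Nc$.

(i) All $\hat d_i$ are at least $\dc$, so $\sigma(\hat d_i)=\tau(\hat d_i)$. The claims follow from (\ref{eq:phi}) and Theorem \ref{th:compare}.

(ii) The upper bounds are Theorem \ref{th:compare} (i) and (\ref{eq:linear}). The product $R(d)\sigma(d)$ is non-decreasing and equals $\theta$ at $\hat d_1$. At throughput $\theta\hat q$, the $i$th tandem link of the placement $\hat d$ thus carries $\theta/\sigma(\hat d_i)\le R(\hat d_i)$. Hence $\qT\ge\theta\hat q$.

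If $N<L/\dc$, this tandem design already has the required throughput, because (\ref{eq:first}) and $\hat d_1<\dc$ give
\[
\theta\hat q=\frac{R(\hat d_1)}{L-\hat d_1/2}\ge\frac{R(\dc)}{L}\ge\frac{\kappa N}{L^2}.
\]
If $N\ge L/\dc$, put $m=\lfloor N\dc/L\rfloor\ge1$ and $k=\lceil N/m\rceil$. In the \textit{interleaved design}, $x_i=iL/N$ and relay $i$ sends all of its data to node $\max\{i-m,0\}$. Each link has length at most $\dc$ and carries at most $kqL/N$. Therefore $q=NR(\dc)/(kL)$ is feasible, and it remains to check that $k\le2L/\dc$. This is clear for $k=1$. For $k\ge2$,
\[
\frac{L}{\dc}>\frac{N}{m+1}\ge\frac{(k-1)m+1}{m+1}\ge\frac k2,
\]
where the last inequality is equivalent to $(k-2)(m-1)\ge0$.
\end{proof}

In case (i), the spacings satisfy $R(\hat d_i)/\hat q-\hat d_i/2=\sum_{n>i}\hat d_n$, which is the recursion of \cite[Theorem 7 (ii)]{IKK}. Thus, for $N\le\Nc$, no combination of relocation, bypassing, flow splitting, and backward forwarding improves on that solution. Algorithm \ref{alg} summarizes the procedure. Each bisection step solves $N$ monotone scalar equations.

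\begin{algorithm}[t]
\caption{Placement and routing under the hypotheses of Theorem \ref{th:main}.}\label{alg}
\begin{algorithmic}[1]
\State Compute $\dc$, $\kappa$, and the minorant (\ref{eq:sigma}).
\State Solve $h_q^N(0)=L$ by bisection to obtain the upper bound $\hat q$.
\State Compute $\hat d$ from (\ref{eq:rec}).
\If{$\hat d_1\ge\dc$}
\State \Return $\hat d$ with tandem routing (globally optimal).
\ElsIf{$N<L/\dc$}
\State \Return $\hat d$ with tandem routing (within a factor of two).
\Else
\State \Return the better of that design and the interleaved design (within a factor of four).
\EndIf
\end{algorithmic}
\end{algorithm}

We next show that the condition $\hat d_1\ge\dc$ in Theorem \ref{th:main} cannot be weakened to $\hat d_1\ge c\,\dc$ for any $c<1$, even if $R$ is also convex.

\begin{theorem}\label{th:sharp}
Let $R(d)=2-d$ for $d\le1$ and $R(d)=1/d$ for $d\ge1$. This rate is convex and satisfies Assumptions \ref{as:basic} and \ref{as:elastic}. For $N\ge2$, put $L_N=(1-\sqrt{1-1/N})^{-1}$. Then $N\le\Nc$ if and only if $L\ge L_N$, and $\qT<\qJ$ for all $L<L_N$ sufficiently close to $L_N$.
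\end{theorem}

The proof is given in Appendix \ref{app:sharp}. This sharpness concerns the class of rates. For a particular channel, tandem routing may remain optimal somewhat beyond $\Nc$.

Finally, we determine the leading constant for large $N$. Let
\[
D(x)=\min\Bigl\{\sum_{j=1}^k\tau(\ell_j):\ k\ge1,\ \ell_j\ge0,\ \sum_{j=1}^k\ell_j=x\Bigr\},
\qquad I=\int_0^LD(x)\,\dd x.
\]
Here $D(x)$ is the least total transmission time needed to move a unit of data over a distance $x$. The minimum exists because each hop costs at least $\tau(0)>0$.

\begin{theorem}\label{th:dense}
Suppose that Assumption \ref{as:basic} holds and that $|R'|/R\le a$ on $[0,L]$. For every $N\ge1$,
\[
N-4\sqrt{aLN}-2\ \le\ I\,\qJ\ \le\ N+e\lceil aL\rceil .
\]
In particular, for fixed $L$ we have $\qJ\sim N/I$ and $\qJ/\qT\to\infty$ as $N\to\infty$.
\end{theorem}

The proof is given in Appendix \ref{app:dense}. For the rates in Lemma \ref{lem:shannon}, the constant $a$ does not depend on $L$. For these rates, $I\qJ/N\to1$ as $N/L\to\infty$, uniformly over $L\ge\dc$.

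\section{Performance Evaluation and Extension}\label{sec:eval}

\subsection{Application to the optical channel}

The default parameters of \cite{IKK} correspond to the Shannon rate with $A\approx7.92\times10^4$, $\alpha=2$, and $\epsilon=1$ in (\ref{eq:snr}), and $L=500$, with lengths in meters. Evaluating (\ref{eq:E}) at consecutive integers locates $\dc$. The bound $\Nc\ge\lfloor L/(2\dc)\rfloor$ then gives the following ranges, which are conservative compared with (\ref{eq:Nc}).

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Light & $K$ & $\dc$ & Tandem design is the unique joint optimum for\\
\hline
Blue & $0.02$ & $46$--$47$ & $N\le5$\\
Green & $0.07$ & $22$--$23$ & $N\le10$\\
Red & $0.3$ & $8$--$9$ & $N\le27$\\
\hline
\end{tabular}
\end{center}

For an example above the threshold, take blue light and $N=100$. Here $R$ is convex and $R(L)\le R(0)/2$, so $R(d)\le R(0)(1-d/(2L))$ on $[0,L]$. The first constraint in (\ref{eq:tandem}) then gives $\qT\le R(0)/L\approx0.0226\,W$, with natural logarithms. The interleaved design has $m=9$, $k=12$, and links of length at most $45$. It achieves $q=R(45)/60\approx0.0464\,W$, which is more than twice the tandem optimum. The only additional hardware is at the sink, which receives nine beams.

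\subsection{Extension to non-uniform traffic}\label{sec:nonuniform}

Suppose that data are generated at total rate $qG(s)$ in $[L-s,L]$, where $G$ is continuous and strictly increasing on $[0,\infty)$ and $G(0)=0$. Define
\begin{equation}
\Lambda(z,d)=\int_0^1G(z+td)\,\dd t. \label{eq:Lambda}
\end{equation}
Consider the collection rule under which a packet generated at $x\in(x_{i-1},x_i)$ goes to node $i$ with probability $(x-x_{i-1})/d_i$, and to node $i-1$ otherwise. Integration by parts gives
\begin{equation}
\sum_{n=i}^N\rho_n=q\Lambda(L-x_i,d_i),\qquad i\in\mathcal N. \label{eq:general}
\end{equation}
For $G(s)=s$, this is exactly (\ref{eq:rho}). Appendix \ref{app:compare} is written for the loads (\ref{eq:general}). Hence, under this collection rule, Lemma \ref{lem:rec} and Theorem \ref{th:compare} hold for every such $G$, with $z+d/2$ in (\ref{eq:phi}) replaced by $\Lambda(z,d)$. In particular, under Assumption \ref{as:elastic}, tandem routing is jointly optimal whenever $\hat d_1\ge\dc$.

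For non-uniform traffic with nearest-node collection, we do not claim joint optimality. The tandem problem of \cite{IKK} can, however, be solved in that setting without convexity or smoothness, by the standard farthest-hop greedy argument. For a given $q\ge0$, call a pair $(x,y)$ with $0\le x\le y\le L$ \textit{admissible} if
\[
qG\Bigl(L-\frac{x+y}{2}\Bigr)\le R(y-x).
\]
A placement supports $q$ under tandem routing exactly when all pairs $(x_{i-1},x_i)$ are admissible.

\begin{theorem}
Let $R$ be any continuous, non-increasing, non-negative function. Put $y_0=0$, and let $y_i$ be the largest $y$ such that $(y_{i-1},y)$ is admissible. Some placement supports $q$ under tandem routing and nearest-node collection if and only if $y_1$ exists and $y_N=L$. In that case $(y_i)$ is such a placement.
\end{theorem}

\begin{proof}
If $(x,y)$ is admissible and $x\le x'\le y$, then $(x',y)$ is admissible by monotonicity. In particular $(y_i,y_i)$ is admissible for $i\ge1$, so by continuity the recursion is well defined once $y_1$ exists. Sufficiency is now clear.

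Conversely, suppose that $(x_i)$ supports $q$. Then $y_1$ exists, and we show that $x_i\le y_i$ by induction. If $x_i\le y_{i-1}$, there is nothing to prove. Otherwise $x_{i-1}\le y_{i-1}<x_i$, so $(y_{i-1},x_i)$ is admissible and $x_i\le y_i$. Thus $y_N=L$.
\end{proof}

Feasibility is monotone in $q$, so bisection yields the tandem optimum. Each step of this recursion requires the largest solution of a scalar inequality.

\section{Conclusions}\label{sec:concl}

We studied placement and routing jointly for a one-dimensional SOWN with uniform traffic and one transmitter per relay. Under the elasticity condition, the solution of \cite{IKK} is optimal among all routings up to an explicit number of relays, and this threshold is sharp for the class of rates considered. Beyond it, simultaneous reception lets the throughput grow linearly in $N$, and we identified the asymptotic constant. The exact optimum for $N>\Nc$ and the corresponding two-dimensional problem remain open.

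\appendix

\section{Proofs of Lemma \ref{lem:rec} and Theorem \ref{th:compare}}\label{app:compare}

We work with the loads (\ref{eq:general}); the setting of Section \ref{sec:method} is the case $G(s)=s$. Let $V(s)=\int_0^sG(t)\,\dd t$. The function $\Lambda$ in (\ref{eq:Lambda}) is continuous and strictly increasing in each argument, and
\begin{equation}
V(z+d)-V(z)=d\,\Lambda(z,d). \label{eq:V}
\end{equation}
Now $\varphi_q(z)$ denotes the solution $d$ of $q\Lambda(z,d)\sigma(d)=1$.

\begin{proof}[Proof of Lemma \ref{lem:rec}]
The product $\Lambda(z,d)\sigma(d)$ increases strictly and continuously from $0$ to $\infty$ as a function of $d$. For $d>0$ it is also strictly increasing in $z$. Hence $\varphi_q(z)$ is well defined, positive, jointly continuous, and strictly decreasing in both $q$ and $z$. By (\ref{eq:V}),
\[
V(h_q(z))=V(z)+\frac{\varphi_q(z)}{q\,\sigma(\varphi_q(z))}.
\]
Since $d/\sigma(d)$ is non-increasing, the last term is non-decreasing in $z$. Since $V$ is strictly increasing, so is $h_q$.

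It follows by induction that $h_q^N(0)$ is continuous and strictly decreasing in $q$. It lies between $\varphi_q(0)$ and $N\varphi_q(0)$, so it tends to $\infty$ as $q\to0$ and to $0$ as $q\to\infty$. This determines $\hat q$. The spacings (\ref{eq:rec}) sum to $h_{\hat q}^N(0)=L$, and they are ordered as claimed because $\varphi_{\hat q}$ is strictly decreasing.
\end{proof}

The next lemma converts an arbitrary design into a tandem design.

\begin{lemma}\label{lem:convert}
Let $(q,x,f)$ be feasible for (\ref{opt:J}) with $q>0$. There exist $0=z_N\le z_{N-1}\le\cdots\le z_0=L$ such that the spacings $\ell_i=z_{i-1}-z_i$ satisfy
\begin{equation}
q\Lambda(z_i,\ell_i)\,\sigma(\ell_i)\le1,\qquad i\in\mathcal N. \label{eq:convert}
\end{equation}
If equality holds for an index $i$ and $\sigma$ is strictly convex on $[\ell_i,\infty)$, then $f_{ij}=0$ whenever $x_i-x_j>\ell_i$.
\end{lemma}

\begin{proof}
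We use the coordinates $s_i=L-x_i$, so that $0=s_N\le\cdots\le s_0=L$.

\smallskip\noindent\textbf{Step 1: the contribution of each relay.}
For $s_k<t<s_{k-1}$, let $F(t)=q\Lambda(s_k,d_k)>0$. This is the traffic collected by the relays with $s_n<t$. It is defined at all but finitely many points of $(0,L)$, and (\ref{eq:V}) gives
\begin{equation}
\int_{s_i}^{s_j}F(t)\,\dd t=q\bigl(V(s_j)-V(s_i)\bigr),\qquad 0\le j\le i\le N. \label{eq:area}
\end{equation}
Let $P_i(t)$ be the flow that relay $i$ sends across $t$ toward the sink:
\[
P_i(t)=\sum_{j:\,s_j>t}f_{ij}\quad(t>s_i),\qquad P_i(t)=0\quad(t\le s_i).
\]
Summing the conservation constraints over the relays with $s_n<t$ shows that $\sum_nP_n(t)\ge F(t)$. Define
\[
Q_i(t)=\frac{P_i(t)F(t)}{\sum_nP_n(t)},\qquad w_i=\int_0^LQ_i(t)\,\dd t.
\]
Then $0\le Q_i\le\min\{P_i,F\}$ and $\sum_iQ_i=F$.

\smallskip\noindent\textbf{Step 2: the new placement.}
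Define $z_i\ge0$ by
\[
qV(z_i)=\sum_{n>i}w_n,\qquad i=0,\ldots,N.
\]
Then $0=z_N\le\cdots\le z_0$, and $z_0=L$ by (\ref{eq:area}). On $(0,s_i)$ we have $Q_n=0$ for all $n\le i$. Hence $qV(s_i)=\int_0^{s_i}F(t)\,\dd t\le\sum_{n>i}w_n$, that is,
\begin{equation}
s_i\le z_i. \label{eq:ahead}
\end{equation}

\smallskip\noindent\textbf{Step 3: capping the flow.}
Fix $i\in\mathcal N$ and write $\ell=\ell_i$. If $\ell=0$, the left side of (\ref{eq:convert}) is zero, so we assume $\ell>0$. Put $c=q\Lambda(z_i,\ell)>0$. By (\ref{eq:V}), $w_i=c\ell$. For $u>0$, let
\[
p(u)=P_i(s_i+u),\qquad \bar p(u)=\min\{p(u),c\}.
\]
We claim that
\begin{equation}
\int_0^\infty\bar p(u)\,\dd u\ge c\ell. \label{eq:cap}
\end{equation}
The function $p$ is a non-increasing, right-continuous step function with bounded support, and it jumps only at points of the form $s_j-s_i$. Therefore $\{u>0:p(u)>c\}=(0,v)$, where $s_i+v=s_j$ for some $j\le i$; the case $v=0$ is included. If $v\ge\ell$, then (\ref{eq:cap}) is immediate. If $v<\ell$, we use $Q_i\le F$ before $s_i+v$ and $Q_i\le P_i$ after it. By (\ref{eq:area}) and (\ref{eq:V}),
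\[
c\ell=w_i\le qv\Lambda(s_i,v)+\int_v^\infty p(u)\,\dd u.
\]
By (\ref{eq:ahead}) and $v<\ell$, we have $q\Lambda(s_i,v)\le c$. The right side is thus at most $cv+\int_v^\infty p(u)\,\dd u=\int_0^\infty\bar p(u)\,\dd u$, which proves (\ref{eq:cap}).

\smallskip\noindent\textbf{Step 4: the time constraint.}
Let $\sigma'$ be the left derivative of $\sigma$, which is positive and non-decreasing. Since $\sigma\le\tau$ on $[0,L]$ and $\sigma(0)=0$,
\[
1\ge\sum_{j:\,s_j>s_i}f_{ij}\,\sigma(s_j-s_i)=\int_0^\infty p(u)\sigma'(u)\,\dd u\ge\int_0^\infty\bar p(u)\sigma'(u)\,\dd u.
\]
The last integral equals
\begin{align*}
c\,\sigma(\ell)
&+\sigma'(\ell)\Bigl(\int_0^\infty\bar p(u)\,\dd u-c\ell\Bigr)
+\int_0^\ell\bigl(c-\bar p(u)\bigr)\bigl(\sigma'(\ell)-\sigma'(u)\bigr)\,\dd u\\
&+\int_\ell^\infty\bar p(u)\bigl(\sigma'(u)-\sigma'(\ell)\bigr)\,\dd u.
\end{align*}
This is the usual decomposition behind the bathtub principle. Every term after the first is non-negative, by (\ref{eq:cap}) and the monotonicity of $\sigma'$. Hence $c\,\sigma(\ell)\le1$, which is (\ref{eq:convert}).

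If equality holds, the last term vanishes. Strict convexity gives $\sigma'(u)>\sigma'(\ell)$ for $u>\ell$, so $p=0$ on $(\ell,\infty)$. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compare}]
(i) Let $(q,x,f)$ be feasible with $q>0$. Inequality (\ref{eq:convert}) says that $z_{i-1}\le h_q(z_i)$. Since $h_q$ is increasing, $L=z_0\le h_q^N(0)$. Lemma \ref{lem:rec} gives $q\le\hat q$.

(ii) With spacings $\hat d$, tandem routing, and throughput $\hat q$, relay $i$ transmits for a fraction $\tau(\hat d_i)/\sigma(\hat d_i)=1$ of the time. This design is feasible, so $\hat q\le\qT\le\qJ\le\hat q$.

(iii) Let $(\hat q,x,f)$ be feasible. Since $h_{\hat q}$ is strictly increasing and $h_{\hat q}^N(0)=L$, all the inequalities $z_{i-1}\le h_{\hat q}(z_i)$ are equalities. Thus $\ell_i=\hat d_i$, and equality holds in (\ref{eq:convert}) for every $i$. By Lemma \ref{lem:convert},
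\begin{equation}
f_{ij}>0\ \Longrightarrow\ x_i-x_j\le\hat d_i. \label{eq:range}
\end{equation}

Let $k$ be the smallest index with $x_k=L$. Then $\rho_k>0$. There is a simple path from $k$ to the sink along links with positive flow; otherwise the relays reachable from $k$ would collect positive traffic and have no outgoing flow. This path advances a net distance $L=\sum_i\hat d_i$. By (\ref{eq:range}) and $\hat d_i>0$, it must visit every relay $i$ and advance exactly $\hat d_i$ from it. The positions therefore decrease strictly along the path. So the path is $N,N-1,\ldots,0$, and $d_i=\hat d_i$ for all $i$.

By (\ref{eq:range}), the only link that carries data across $(x_{i-1},x_i)$ toward the sink is $(i,i-1)$. Hence $f_{i,i-1}\ge\sum_{n\ge i}\rho_n=1/\tau(\hat d_i)$. This uses all the time of relay $i$, so equality holds and its other flows are zero.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

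The derivative $R'$ is continuous, negative, and non-decreasing. We have $E(d)=d/(2-d)$ for $d\le1$ and $E(d)=1$ for $d\ge1$. Thus both assumptions hold, $\dc=\kappa=1$, and (\ref{eq:sigma}) is $\sigma(d)=d$. Equation (\ref{eq:phi}) becomes $h_q(z)^2=z^2+2/q$. Therefore
\[
\hat q=\frac{2N}{L^2},\qquad \hat x_i:=\sum_{n\le i}\hat d_n=L\bigl(1-\sqrt{1-i/N}\bigr).
\]
In particular $\hat d_1=L/L_N$, so $N\le\Nc$ is equivalent to $L\ge L_N$. Assume from now on that $1<L<L_N$, so that $\hat d_1<1$ and $\hat q>\qc=1/(L-1/2)$.

We first show that $\qT<\hat q$. For a tandem design with $s_i=L-x_i$, multiplying (\ref{eq:tandem}) by $d_i$ gives
\[
q(s_{i-1}^2-s_i^2)/2\le d_iR(d_i)\le1.
\]
If $q=\hat q$, the left sides sum to $N$, so equality holds throughout. This forces $x=\hat x$ and $\hat d_1R(\hat d_1)=1$, which contradicts $\hat d_1<1$. The tandem optimum is attained, so $\qT<\hat q$.

We now attain $\hat q$ with another routing. Put $x_1=1$ and $x_i=\hat x_i$ for $i\ge2$. The relays $i\ge3$ use tandem routing, and
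\[
f_{10}=1,\qquad f_{20}=b:=\hat q\Bigl(L-\frac12\Bigr)-1,\qquad
f_{21}=\hat q\Bigl(L-\frac{1+x_2}{2}\Bigr)-b.
\]
By (\ref{eq:rho}), the conservation constraints hold. We have $b>0$. As $L\uparrow L_N$, the value $b$ tends to $0$, the flow $f_{21}$ has a positive limit, and each of $d_2,\ldots,d_N$ has a limit greater than $1$ by Lemma \ref{lem:rec}. For $L$ close to $L_N$, all flows are therefore non-negative, and all links in use have length at least $1$, where $\tau(d)=d$.

Relay $1$ and the relays $i\ge3$ use time exactly $1$. Relay $2$ uses time
\[
bx_2+f_{21}(x_2-1)=\frac{\hat q}{2}\bigl(L^2-(L-x_2)^2\bigr)-1=1.
\]
Hence $\qJ\ge\hat q>\qT$. \qed

\section{Proof of Theorem \ref{th:dense}}\label{app:dense}

Shrinking all hops by a common factor shows that $D$ is non-decreasing. The hypothesis on $a$, together with the monotonicity of $\tau$, gives
\begin{equation}
\tau(y)\le e^{a\eta}\tau(\ell)\qquad\text{if }y,\ell\in[0,L],\ \eta\ge0,\ y\le\ell+\eta. \label{eq:lip}
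\end{equation}

\smallskip\noindent\textbf{Upper bound.}
Let $(q,x,f)$ be feasible. Put $D_0=0$ and $D_i=D(x_i)$ for $i\in\mathcal N$. The definition and monotonicity of $D$ imply $D_i-D_j\le\tau(|x_i-x_j|)$ for all $i$ and $j$. Multiplying the $i$th conservation constraint by $D_i$ and summing, we obtain
\[
\sum_i\rho_iD_i=\sum_{i,j}f_{ij}(D_i-D_j)\le N.
\]
Also $qd_i/2\le\rho_i\le\sum_jf_{ij}\le R(0)$. Consequently,
\[
qI\le q\sum_id_iD_i=\sum_i\rho_iD_i+\sum_i\frac{qd_i}{2}(D_i-D_{i-1})\le N+R(0)D(L).
\]
With $k=\lceil aL\rceil$, inequality (\ref{eq:lip}) gives $D(L)\le k\tau(L/k)\le ek/R(0)$. This proves the upper bound.

\smallskip\noindent\textbf{Lower bound.}
Let $M=\lceil\sqrt{aLN}\rceil$. If $N\le2M$, the claimed lower bound is not positive, so we assume $N>2M$. Put $\delta=L/M$, and divide $[0,L]$ into the blocks $B_b=[(b-1)\delta,b\delta]$, $b=1,\ldots,M$.

We first choose routes between blocks. For each $b$, take hop lengths $\ell_1,\ldots,\ell_k$ that attain $D((b-1)\delta)$, and put $y_j=(b-1)\delta-\ell_1-\cdots-\ell_j$. Assign $y_0$ to $B_b$, assign each $y_j$ with $0<j<k$ to a block containing it, and assign $y_k=0$ to the sink. The traffic of $B_b$ will follow this sequence, and we call $\ell_j$ the nominal length of its $j$th hop. Let $t_c$ be $\delta$ times the sum of $\tau(\ell_j)$ over all hops, in all $M$ routes, that start in block $c$. Then $t_c>0$ and
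\[
\sum_{c=1}^Mt_c=\delta\sum_{b=1}^MD((b-1)\delta)\le I.
\]

Next we place the relays. Let $m_c=\lceil(N-2M)t_c/I\rceil$. Give block $c$ its own $m_c+1$ equally spaced relays, including one at each endpoint, and number the relays block by block. This uses at most $\sum_c\bigl((N-2M)t_c/I+2\bigr)\le N$ relays. Any remaining relays are put at the origin with the lowest indices, where they collect nothing. By (\ref{eq:rho}), the relays of block $c$ together collect $q\delta$. Each interior relay has the share $1/m_c$ of this traffic, and each endpoint relay has the share $1/(2m_c)$.

Whenever a hop ends in block $c$, we split its flow among the relays of that block according to the same shares. Transfers from a relay to itself are omitted. These flows satisfy the conservation constraints, and a relay of block $c$ sends at most $q\delta/m_c$ on each hop that starts in its block. A link used by a hop of nominal length $\ell_j$ has length at most $\ell_j+2\delta$. By (\ref{eq:lip}), each relay of block $c$ thus uses time at most
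\[
\frac{qe^{2a\delta}t_c}{m_c}\le\frac{qe^{2a\delta}I}{N-2M}.
\]
Hence $q=(N-2M)e^{-2a\delta}/I$ is feasible, and
\[
I\qJ\ge(N-2M)\Bigl(1-\frac{2aL}{M}\Bigr)\ge N-2M-\frac{2aLN}{M}\ge N-4\sqrt{aLN}-2.
\]
The last assertion of the theorem follows from the two bounds and (\ref{eq:ceiling}). \qed

\end{document}
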